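# RANK ESTIMATES OF REGRESSION COEFFICIENTS UNDER ADAPTIVE DESIGNS

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Jurečková [8] derived estimates of regression coefficients from linear rank statistics, and remarked that her conditions leave out some of the models in which least squares works. We take up this remark for designs in which each regressor may depend on all earlier observations, as in autoregression, feedback control and sequential allocation. The standard here is the theorem of Lai and Wei [12]: if the errors have a moment of order greater than 2, least squares is strongly consistent as soon as the least eigenvalue of the cross-product matrix grows faster than the logarithm of the greatest. We determine which rank estimates share this property.

Throughout, the number of regressors is fixed, and the errors are independent with a common distribution $F$ of finite Fisher information. The score function $\varphi$ is non-decreasing, square-integrable and of positive efficacy. For the main result (Theorem 6.1), let $F$ and $\varphi$ also have moments of order greater than 2, and let $\varphi$ satisfy a doubling condition at 0 and 1. Then *the rank estimate, in Jaeckel's form* [7], *is strongly consistent for all Lai–Wei designs of polynomial growth if and only if, for some* $c>0$,

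$$|\varphi(u)|\ge c\,\bigl(|F^{-1}(u)|+|\Phi^{-1}(u)|\bigr)\qquad\text{for all } u \text{ near 0 and near 1},\tag{1.1}$$

where $\Phi$ is the standard normal distribution function. Under (1.1) the estimate has the Lai–Wei rate. Otherwise even weak consistency fails for some design.

Thus the normal scores succeed on this whole class exactly when the errors are sub-Gaussian. The Wilcoxon and sign scores never do, not even for normal errors. Condition (1.1) is not needed for bounded regressors (Theorem 6.2). If the growth of the regressors is unrestricted, no square-integrable score function succeeds on all Lai–Wei designs (Theorem 7.1).

The proofs rest on a form of Hájek's projection theorem that holds for arbitrary predictable regressors (Theorem 3.1). It also yields the distribution theory. The asymptotic linearity of [8] holds, with no further condition on $\varphi$ or $F$, for all adaptive designs that can be normalized to have a tight sum of squares and negligible individual terms (Theorem 4.1). For polynomially growing designs with sufficiently small leverages, and scores with a moment of order greater than 2, no normalization is needed: the rank estimate follows a least squares estimate along almost every path (Theorem 5.1).

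For nonrandom designs, the concordance condition of [8] was removed by Heiler and Willers [6]. Stationary autoregression was treated for bounded scores by Koul and Ossiander [11], by means of empirical processes with predictable weights, and for square-integrable scores by Mukherjee and Bai [13]. See [9] for recent work on autoregressive errors. Pollard [14] gave the distribution theory of least absolute deviations with predictable regressors. Chen, Hu and Ying [2] carried the Lai–Wei theorem over to quasi-likelihood estimates with bounded regressors. We know of no earlier theorem of Lai–Wei type for rank estimates.

**2. Notation and assumptions.** Assumptions 1–3 are in force throughout. Assumptions 4 and 5 are used only where cited.

ASSUMPTION 1. There are $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$ such that

$$Y_i=\alpha+\beta'x_i+e_i,\qquad i=1,2,\dots,$$

where $x_i\in\mathbb R^K$ is $\mathcal F_{i-1}$-measurable (*predictable*). The error $e_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$, and has distribution function $F$.

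ASSUMPTION 2. $F$ has an absolutely continuous density $f$ with $I=\int (f'/f)^2f<\infty$. We put $\varphi_f=-(f'/f)\circ F^{-1}$.

ASSUMPTION 3. $\varphi$ is non-decreasing on $(0,1)$, with $\int\varphi=0$, $A^2=\int\varphi^2<\infty$ and $\gamma=\int\varphi\varphi_f>0$.

ASSUMPTION 4. $\int|\varphi|^p<\infty$ for some $p>2$. We always take $p<3$.

ASSUMPTION 5. The ratios $\varphi(u/2)/\varphi(u)$ and $\varphi(1-u/2)/\varphi(1-u)$ are bounded as $u\to0$.

Put $U_i=F(e_i)$, $\xi_i=\varphi(U_i)$, $\bar u=\min(u,1-u)$ and $\tau=(\log N)^{1/2}$. The symbols $\bar x$ and $\bar\xi$ denote sample means. The scores and their increments are

$$a_N(k)=\varphi\Bigl(\frac k{N+1}\Bigr)-\frac1N\sum_{j=1}^N\varphi\Bigl(\frac j{N+1}\Bigr),\qquad w_k=a_N(k+1)-a_N(k)\ge0 .$$

The subtracted mean tends to zero, and $N^{-1}\sum_k|a_N(k)|$ is bounded. For $r\in\mathbb R^N$, let $r_{(k)}$ be the ordered coordinates and $R_i(r)$ the ranks, ties being broken by the index. Write $R_i=R_{Ni}=R_i(e_1,\dots,e_N)$. With $X$ the matrix of rows $x_i'$, define

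$$S_N(b)=\sum_{i=1}^N(x_i-\bar x)\,a_N(R_i(Y-Xb)),\qquad D(r)=\sum_{k=1}^Na_N(k)\,r_{(k)} .$$

The rank estimate $\hat\beta_N$ is a minimizer of $D(Y-Xb)$. All statements about it hold uniformly over the set of minimizers. We compare it with

$$\tilde\beta_N=\beta+\gamma^{-1}V_N^{-1}\sum_{i=1}^N(x_i-\bar x)\xi_i,\qquad V_N=\sum_{i=1}^N(x_i-\bar x)(x_i-\bar x)' .$$

This is the least squares estimate for the same regressors and the errors $\xi_i/\gamma$.

Let $z_i=(1,x_i')'$. Let $\lambda_N$ and $\Lambda_N$ be the least and greatest eigenvalues of $\sum_{i\le N}z_iz_i'$, and let $h_N=\max_{i\le N}z_i'(\sum_{j\le N}z_jz_j')^{-1}z_i$ be the greatest leverage. Let $\mathcal L_N$ be the space of vectors $\theta=(b'z_i)_{i\le N}$, $b\in\mathbb R^{K+1}$. The norm $\|\cdot\|$ is Euclidean, and $c$, $C$ are positive constants that may change from line to line.

DEFINITION. A design is a *Lai–Wei design* if $\lambda_N/\log\Lambda_N\to\infty$ a.s. It is of *polynomial growth* if $\log(1+\|x_N\|)=O(\log N)$ a.s.

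If $E|e_1|^q<\infty$ for some $q>2$, the error of least squares in a Lai–Wei design is $O((\log\Lambda_N/\lambda_N)^{1/2})$ a.s. ([12], Theorem 1). Since $\Lambda_N\ge N$, a design of polynomial growth is a Lai–Wei design exactly when $\lambda_N/\log N\to\infty$ a.s.

REMARK 1. Let $J(u)=-\int_0^u\varphi_f$. Then $f=J\circ F$, $J(0)=J(1)=0$ and $\gamma=\int J\,d\varphi$. Schwarz's inequality gives

$$|J(u)-J(v)|^2\le I|u-v|,\qquad |f^{1/2}(y+t)-f^{1/2}(y)|^2\le I|t|/4. \tag{2.1}$$

In particular $f$ is bounded. The condition $\gamma>0$ is automatic if $\varphi$ is strictly increasing.

REMARK 2. For every permutation $\pi$,

$$D(r)\ge\sum_i a_N(\pi_i)r_i,\quad\text{with equality for }\pi_i=R_i(r). \tag{2.2}$$

Hence $D$ is convex, and $-S_N(b)$ is a subgradient of $b\mapsto D(Y-Xb)$. Adding a constant to all coordinates leaves $D$ unchanged.

REMARK 3. In proving an almost sure statement for designs of polynomial growth, we may suppose that

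$$\|x_i\|\le(i+1)^m\quad\text{for all } i, \tag{2.3}$$

with nonrandom $m$, and argue on the event where the remaining hypotheses hold. Indeed, replacing $x_i$ by 0 whenever (2.3) fails preserves predictability, and it changes the design with a probability that tends to 0 as $m\to\infty$.

**3. Approximation of the rank statistic by a martingale.** In this section we allow $z_i=(z_0,x_i')'$ with any constant $z_0>0$. The value $z_0=1$ is meant whenever (2.3) is assumed. Put

$$G_n=\mathrm{Id}+\sum_{i\le n}z_iz_i',\qquad \ell_i=z_i'G_i^{-1}z_i,\qquad [v]_n=\Bigl\|G_n^{-1/2}\sum_{i\le n}z_iv_i\Bigr\|.$$

The $\ell_i$ are predictable. Since $1-\ell_i=\det G_{i-1}/\det G_i$, we have $\sum_{i\le n}\ell_i\le\log\det G_n$.

The classical projection theorem ([4], Chapter V) uses the independence of the regressors and the ranks. The next theorem does without it.

THEOREM 3.1. *Let $Nz_0^2\ge1$, and let $\log\det G_{2N}\le d$ for a constant $d$. Then, with an absolute constant $C$,*

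$$E\max_{N\le n\le2N}\bigl[(a_n(R_{ni})-\xi_i+\bar\xi_n)_{i\le n}\bigr]_n\le C\,d^{1/2}\varepsilon_N, \tag{3.1}$$

*where*

$$\varepsilon_N=N^{1/2}\int_0^1|\varphi(u)|\min\{1,(N\bar u)^{-2/3}\}\,du .$$

*Moreover $\varepsilon_N\to0$, and $\varepsilon_N=O(N^{1/p-1/2})$ under Assumption 4.*

The proof uses two lemmas. The first comes from the recursion of [12].

LEMMA 3.1. *Let $\psi_i=\psi(U_i)$, where $\int\psi=0$ and $\int\psi^2=\sigma^2$.*

(i) *If $\log\det G_{2N}\le d$, then $P\{\max_{n\le 2N}[\psi]_n\ge t\}\le\sigma^2d/t^2$.*

(ii) *If $\int|\psi|^p<\infty$ for some $p\in(2,3)$ and (2.3) holds, then*

$$\limsup_N\,[\psi]_N^2/\log N\le(K+1)(2m+1)\sigma^2\quad\text{a.s.}$$

PROOF. Put $y_n=z_n'G_n^{-1}\sum_{i<n}z_i\psi_i$. The formula for the inverse of a rank-one update gives

$$[\psi]_n^2=[\psi]_{n-1}^2-y_n^2/(1-\ell_n)+2y_n\psi_n+\ell_n\psi_n^2 .$$

Thus $[\psi]_n^2-\sigma^2\sum_{i\le n}\ell_i$ is a supermartingale, and optional stopping proves (i).

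For (ii) we use the martingale strong law ([5], Theorem 2.18). Let $X_n$ be martingale differences, let $L_n\ge1$ be predictable and non-decreasing, and let $1\le s\le2$. If $\sum L_n^{-s}E(|X_n|^s\mid\mathcal F_{n-1})<\infty$ a.s., then $\sum_{n\le N}X_n=O(1)+o(L_N)$ a.s.

Taking $s=2$ and $L_n=1+\sum_{i\le n}y_i^2$, we see that $\sum_{n\le N}(2y_n\psi_n-y_n^2)$ is bounded above. Taking $s=p/2$ and $L_n=1+\sum_{i\le n}\ell_i$, we get $\sum_{n\le N}\ell_n(\psi_n^2-\sigma^2)=o(\log N)$. Finally, $\log\det G_N\le(K+1)(2m+1)\log N+O(1)$. □

For an interval $\Delta\subset[0,1]$, put

$$Z(\Delta)=\max_{n\le2N}\bigl[(1\{U_i\in\Delta\}-|\Delta|)_{i\le n}\bigr]_n,\qquad\omega(\Delta)=\sup_{\Delta'\subset\Delta}Z(\Delta'),$$

the supremum being over subintervals.

LEMMA 3.2. *If $\log\det G_{2N}\le d$, then $E\,\omega(\Delta)\le3|\Delta|(Nd)^{1/2}$. Also, for every event $B$,*

$$E\{\omega(\Delta);B\}\le C\,(d|\Delta|)^{1/2}\log(2+N|\Delta|)\,P(B)^{1/2}. \tag{3.2}$$

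PROOF. Since $G_n\ge G_i$ for $n\ge i$,

$$\omega(\Delta)\le\sum_{i\le2N}\ell_i^{1/2}(1\{U_i\in\Delta\}+|\Delta|)\le Z^*(\Delta)+3|\Delta|(Nd)^{1/2}. \tag{3.3}$$

Here $Z^*(\Delta)=\sum_{i\le 2N}\ell_i^{1/2}(1\{U_i\in\Delta\}-|\Delta|)$ has mean 0 and variance at most $d|\Delta|$. This proves the first assertion.

Now bisect $\Delta$ repeatedly until the cells have length at most $1/N$. There are $O(\log(2+N|\Delta|))$ generations. Any subinterval is a union of at most two cells from each generation and at most two fragments of final cells. By Lemma 3.1(i), the maximum of $Z$ over one generation exceeds $t$ with probability at most $d|\Delta|/t^2$. The same holds for the maximum of $|Z^*|$ over the final cells. A variable with this tail has integral at most $2(d|\Delta|P(B))^{1/2}$ over $B$.

The fragments are bounded by (3.3) applied to the final cells, for which the last term is at most $3(d|\Delta|)^{1/2}$. Adding these bounds gives (3.2). □

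PROOF OF THEOREM 3.1. For $\varphi(0+)<y<\varphi(1-)$, let $u=u(y)=\sup\{v:\varphi(v)\le y\}$. Let $k$ be the number of $j\le n$ with $\varphi(j/(n+1))\le y$, so that $|k-nu|\le1$. Define $u_n(y)$ as the $k$th smallest of $U_1,\dots,U_n$ if $0<k<n$, as 0 if $k=0$, and as 1 if $k=n$. Almost surely,

$$\varphi\bigl(R_{ni}/(n+1)\bigr)-\xi_i=\int\bigl(1\{U_i\le u(y)\}-1\{U_i\le u_n(y)\}\bigr)\,dy .$$

Subtracting its mean from a vector $v$ multiplies $[v]_n$ by at most 3. This is because $[(1,\dots,1)]_n\le n^{1/2}$ and $z_0|\sum v_i|\le(1+nz_0^2)^{1/2}[v]_n$. Put

$$\delta(y)=\max_{N\le n\le 2N}|u_n(y)-u(y)|,\qquad\Delta_y=[u-\delta(y),u+\delta(y)]\cap[0,1].$$

The left side of (3.1) is then at most $3\int E\,\omega(\Delta_y)\,dy$.

If $\bar u<1/(3N)$, then $k$ equals 0 or $n$, and $\delta(y)=\bar u$. Lemma 3.2 gives $E\,\omega(\Delta_y)\le C(d/N)^{1/2}N\bar u$.

If $\bar u\ge1/(3N)$, put $\delta=t(\bar u/N)^{1/2}$ with $t\ge4$. The event $\delta(y)>\delta$ forces one of the sums $\sum_{i\le n}1\{U_i\le u\pm\delta\}$, $n\le 2N$, to deviate from its mean by at least $N\delta-1\ge N\delta/2$. These sums have variances at most $2N(\bar u+\delta)$. Bernstein's maximal inequality therefore gives

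$$P\{\delta(y)>t(\bar u/N)^{1/2}\}\le Ce^{-ct},\qquad t>0. \tag{3.4}$$

Split according to the dyadic size of $\delta(y)/(\bar u/N)^{1/2}$ and apply (3.2). This yields

$$E\,\omega(\Delta_y)\le C(d/N)^{1/2}(N\bar u)^{1/4}\log(2+N\bar u)\le C(d/N)^{1/2}(N\bar u)^{1/3}.$$

For almost all $v<\frac12$, the set of $y$ with $\bar u(y)>v$ has measure $\varphi(1-v)-\varphi(v)$. Hence $\int\min\{N\bar u,(N\bar u)^{1/3}\}\,dy\le N^{1/2}\varepsilon_N$, and (3.1) follows.

Hölder's inequality gives $\varepsilon_N\le C_pN^{1/p-1/2}(\int|\varphi|^p)^{1/p}$ for $2\le p<3$. Approximating $\varphi$ in $L^2$ by bounded functions shows that $\varepsilon_N\to0$. □

If $\lambda_N\ge1$ and $\theta=(b'z_i)\in\mathcal L_N$, then

$$\|b\|\le\lambda_N^{-1/2}\|\theta\|,\qquad\Bigl|\sum\theta_iv_i\Bigr|\le2[v]_N\|\theta\|. \tag{3.5}$$

Summing (3.1) over $N=2^j$, with $d=O(j)$, gives the following.

COROLLARY 3.1. *Under Assumption 4 and (2.3), almost surely on $\{\lambda_N\to\infty\}$,*

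$$\sum\theta_ia_N(R_i)=\sum\theta_i(\xi_i-\bar\xi)+o(\|\theta\|)\qquad\text{uniformly in }\theta\in\mathcal L_N .$$

**4. Asymptotic linearity of $S_N(b)$ in $b$.** In this section the design may depend on $N$. We suppose that it has been normalized by a nonrandom affine transformation so that

$$\sum_{i\le N}\|x_i\|^2=O_P(1),\qquad\max_{i\le N}\|x_i\|=o_P(1). \tag{4.1}$$

The matrices $V_N$ need not converge in any sense.

THEOREM 4.1. *Under (4.1), for every $M>0$,*

$$\sup_{\|b\|\le M}\Bigl\|S_N(\beta+b)-\sum(x_i-\bar x)\xi_i+\gamma V_Nb\Bigr\|=o_P(1). \tag{4.2}$$

*If also $V_N^{-1}=O_P(1)$, then $\hat\beta_N-\tilde\beta_N=o_P(1)$. The same holds, uniformly, for the minimizers of any fixed norm of $S_N$, and so for the estimates of* [8].

PROOF. By stopping the design, we may suppose that $\sum\|x_i\|^2\le c_0$ and $\max\|x_i\|\le\eta_N\to0$, where $c_0$ and $\eta_N$ are nonrandom. First fix $b$, and put $\theta_i=b'x_i$ and $e_i^*=e_i-\theta_i$.

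Let $P$ be the law of $(x_1,e_1^*,\dots,x_N,e_N^*)$. Given the preceding coordinates, $e_i^*$ has density $f(\cdot+\theta_i)$. Define $Q$ by replacing this density with $f$ and keeping the conditional laws of the $x_i$, in versions that respect the bounds above. For $L=\prod f(e_i-\theta_i)/f(e_i)$ and every event $B$,

$$P(B)\le P\{L<\delta\}+Q(B)/\delta,\qquad\delta>0. \tag{4.3}$$

Write $L=\prod(1+v_i)^2$, where $v_i=(f(e_i-\theta_i)/f(e_i))^{1/2}-1$. Under $P$, the conditional mean of $v_i$ lies in $[-I\theta_i^2/8,0]$, and its conditional second moment is at most $I\theta_i^2/4$. The conditional probability of $|v_i|>\frac12$ is $o(\theta_i^2)$, because $f^{1/2}$ is differentiable in quadratic mean. With probability tending to 1 we thus have $\log L\ge2\sum(v_i-v_i^2)$, and this sum is $O_P(1)$. So the first term on the right of (4.3) is small for small $\delta$ and large $N$.

Choose a Lipschitz function $\varphi_0$ with $\int\varphi_0=0$ and $\int(\varphi-\varphi_0)^2\le\kappa^2$, and put $\psi_0=\varphi_0\circ F$. Apply Theorem 3.1 under $Q$, with $z_0=N^{-1/2}$ and $x_i=0$ for $i>N$. Together with the variance formula for martingales, it gives

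$$E_Q\Bigl\|S_N(\beta+b)-\sum(x_i-\bar x)\psi_0(e_i^*)\Bigr\|\le C(\varepsilon_N+\kappa).$$

By (4.3), this difference is also small in $P$-probability when $\kappa$ is small and $N$ is large. Likewise $E_P\|\sum(x_i-\bar x)(\psi_0(e_i)-\xi_i)\|\le C\kappa$.

Under $P$, the variable $\psi_0(e_i^*)-\psi_0(e_i)$ is $O(|\theta_i|)$. Its conditional mean is

$$\int\psi_0(y)\bigl(f(y+\theta_i)-f(y)\bigr)\,dy=-\gamma_0\theta_i+o(|\theta_i|),\qquad\gamma_0=\int\varphi_0\varphi_f .$$

The martingale parts, weighted by $x_i$ or by $N^{-1/2}$, have variances tending to zero. Also $\|\bar x\|\le(c_0/N)^{1/2}$. Hence

$$\sum(x_i-\bar x)\bigl(\psi_0(e_i^*)-\psi_0(e_i)\bigr)=-\gamma_0V_Nb+o_P(1).$$

Since $|\gamma-\gamma_0|\le\kappa I^{1/2}$, letting $\kappa\to0$ proves (4.2) at the fixed point $b$.

Uniformity follows from convexity, as in [6]. Let $-T(b)$ be the vector in (4.2). Suppose that $\|T\|\le\delta<\frac12$ on a finite $\delta$-net of the ball of radius $M+1$. For $\|b\|\le M$ with $T(b)\ne0$, choose a net point $b^*$ within $\delta$ of $b+2\delta T(b)/\|T(b)\|$. By monotonicity of subgradients,

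$$\delta\|T(b)\|\le T(b)'(b^*-b)\le\bigl(T(b^*)+\gamma V_N(b^*-b)\bigr)'(b^*-b)\le3(1+3\gamma c_0)\delta^2 .$$

This proves (4.2).

For the estimates we use the ray argument of [8], Lemma 4.3. We have $\tilde\beta_N-\beta=O_P(1)$, so (4.2) gives $S_N(\tilde\beta_N)=o_P(1)$. Uniformly over unit vectors $v$ and $t\ge\varepsilon$,

$$-v'S_N(\tilde\beta_N+tv)\ge-v'S_N(\tilde\beta_N+\varepsilon v)=\gamma\varepsilon\,v'V_Nv+o_P(1).$$

With probability tending to 1, neither $D$ nor a norm of $S_N$ has a minimizer farther than $\varepsilon$ from $\tilde\beta_N$. □

Suppose, in addition, that the cross-product matrix of the vectors $(N^{-1/2},x_i')'$ converges in probability to a nonrandom positive definite limit. The martingale central limit theorem then shows that $V_N^{1/2}(\hat\beta_N-\beta)$ is asymptotically normal $(0,\gamma^{-2}A^2\,\mathrm{Id})$. In other cases, such as autoregression with a unit root, $\hat\beta_N$ inherits whatever limit law $\tilde\beta_N$ has.

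**5. Almost sure comparison with least squares.** We return to a single sequence of regressors, with no normalization. Put $W_N=a_N(N)-a_N(1)=\sum w_k$.

THEOREM 5.1. *Let Assumption 4 hold and let the design be of polynomial growth. Suppose that $\lambda_N\to\infty$ and $W_N^2h_N\log^2N\to0$ a.s. Then*

$$\|V_N^{1/2}(\hat\beta_N-\tilde\beta_N)\|=o\bigl(1+\|V_N^{1/2}(\tilde\beta_N-\beta)\|\bigr)\quad\text{a.s.}$$

The leverage condition reads $h_N\log^2N\to0$ for bounded scores and $h_N\log^3N\to0$ for normal scores. We do not claim that it is sharp. The conclusion holds along almost every path, so it also applies at random sample sizes.

Define the remainder $H$ by

$$D(e-\theta)-D(e)=-\sum\theta_ia_N(R_i)+H(\theta). \tag{5.1}$$

With $r=e-\theta$, summation by parts gives

$$H=\sum_{k<N}w_kH_k,\qquad H_k=\sum_{R_i\le k}r_i-\sum_{j\le k}r_{(j)}\ge0 .$$

Since $\sum_{j\le k}r_{(j)}=\max_y\{ky-\sum_i(y-r_i)_+\}$,

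$$H_k=\min_y\Bigl\{\sum_{R_i\le k}(r_i-y)_++\sum_{R_i>k}(y-r_i)_+\Bigr\}, \tag{5.2}$$

and the minimum is attained at $y=r_{(k)}$.

Let $g(v,t)=(v-t)_+$ for $v\le0$, and $g(v,t)=(t-v)_+$ for $v>0$. This is the remainder in Knight's identity [10]. It lies in $[0,|t|]$ and does not decrease as $t$ moves away from 0. Formula (5.2) becomes

$$H_k=\min_s\sum_ig(e_i-e_{(k)},\,\theta_i+s), \tag{5.3}$$

where the minimum is attained at some $|s|\le\max|\theta_i|$. Moreover

$$\bar g(q,t):=Eg(e_1-q,t)=\tfrac12t^2f(q^*)\quad\text{for some }q^*\text{ with }|q^*-q|\le|t| .$$

LEMMA 5.1. *Assume (2.3) and fix $\kappa\in(0,1)$. Almost surely for all large $N$, the following holds for all $q\in\mathbb R$, $\|b\|\le N$ and $\eta\in[1/N,1]$. If $t_i$ is $b'z_i$ truncated to $[-\eta,\eta]$, then*

$$\Bigl|\sum_ig(e_i-q,t_i)-\sum_i\bar g(q,t_i)\Bigr|\le\kappa\sum_i\bar g(q,t_i)+C\eta\tau^2/\kappa .$$

PROOF. Let $X_i\in[0,\eta]$ be adapted, with conditional means $\mu_i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that

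$$\exp\Bigl\{\frac\kappa\eta\sum\bigl(\pm(X_i-\mu_i)-\kappa\mu_i\bigr)\Bigr\}$$

is a supermartingale. Thus

$$P\Bigl\{\Bigl|\sum(X_i-\mu_i)\Bigr|>\kappa\sum\mu_i+\eta t/\kappa\Bigr\}\le2e^{-t}. \tag{5.4}$$

By the Borel–Cantelli lemma, eventually no two of $U_1,\dots,U_N$ are within $N^{-5}$ of each other. If $F(q+1)-F(q-1)\le N^{-5}$, both sums in the lemma are then at most $\eta$. The remaining values of $q$ lie in at most $3N^5$ unit intervals.

Divide the remaining set of triples $(q,b,\eta)$ into cells of side $N^{-m-4}$. Their number is polynomial in $N$. Since $f$ is bounded, the supremum and the infimum of $g(e_i-q,t_i)$ over a cell have conditional means that differ by $O(N^{-4})$. Apply (5.4) to these suprema and infima with $t=C\log N$, and use the Borel–Cantelli lemma again. □

PROOF OF THEOREM 5.1. We first show that $\gamma_N=\sum_kw_kf(e_{(k)})\to\gamma$ a.s. In the notation of Section 3, $\gamma_N=\int J(u_N(y))\,dy$ and $\gamma=\int J(u(y))\,dy$. Fix $0<\epsilon<\frac12-\frac1p$. By (2.1) and (3.4),

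$$E\max_{N\le n\le2N}|\gamma_n-\gamma|\le C\int\min\{\bar u^{1/2},(\bar u/N)^{1/4}\}\,d\varphi\le CN^{-\epsilon}\int\bar u^{1/2-\epsilon}\,d\varphi .$$

The last integral is finite by Assumption 4. Summing over $N=2^j$ proves the claim.

Let $\tilde\theta_i=(x_i-\bar x)'(\tilde\beta_N-\beta)$ and $\rho=1+\|\tilde\theta\|$. Lemma 3.1(ii) and (3.5) give $\rho=O(\tau)$. Consider $\theta\in\mathcal L_N$ with $\sum\theta_i=0$ and $\|\theta\|\le2\rho$. In (5.3) we then have $|\theta_i+s|\le\eta:=4\rho h_N^{1/2}$, and eventually $\eta\in[1/N,1]$. By (2.1),

$$|f(q^*)-f(q)|\le\kappa f(q)+I\eta/\kappa\qquad\text{for }|q^*-q|\le\eta .$$

Apply Lemma 5.1, taking $s=0$ for the upper bound and using $\sum(\theta_i+s)^2\ge\|\theta\|^2$ for the lower bound. Uniformly in $k$ and $\theta$,

$$\bigl|H_k-\tfrac12f(e_{(k)})\|\theta\|^2\bigr|\le2\kappa f(e_{(k)})\|\theta\|^2+O(\eta\tau^2/\kappa).$$

By hypothesis $W_N\eta\tau^2=o(\rho)$. Sum with the weights $w_k$ and let $\kappa\to0$ along a sequence. This gives $H(\theta)=\frac12\gamma\|\theta\|^2+o(\rho^2)$. By Corollary 3.1, $\sum\theta_ia_N(R_i)=\gamma\theta'\tilde\theta+o(\rho)$. Therefore, uniformly in these $\theta$,

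$$D(e-\theta)-D(e-\tilde\theta)=\tfrac12\gamma\|\theta-\tilde\theta\|^2+o(\rho^2).$$

By convexity, every minimizer lies within $o(\rho)$ of $\tilde\theta$. □

**6. Strong consistency.** We now state the main result, in which the leverages are unrestricted.

THEOREM 6.1. *Let Assumptions 4 and 5 hold, and let $E|e_1|^q<\infty$ for some $q>2$. The following are equivalent.*

(i) *Condition (1.1) holds.*

(ii) *For every $K$ and every Lai–Wei design of polynomial growth,*

$$\|\hat\beta_N-\beta\|=O\bigl((\log\Lambda_N/\lambda_N)^{1/2}\bigr)\quad\text{a.s.}$$

(iii) *For $K=2$ and every Lai–Wei design of polynomial growth, $\hat\beta_N\to\beta$ in probability.*

Clearly (ii) implies (iii). That (iii) implies (i) is Theorem 7.1(a). Since the least eigenvalue of $V_N$ is at least $\lambda_N$, the remaining implication follows from the next theorem.

THEOREM 6.2. *Let Assumption 4 hold, and let the design be of polynomial growth with $\lambda_N\to\infty$ a.s. Then*

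$$(\hat\beta_N-\beta)'V_N(\hat\beta_N-\beta)=O(\log N)\quad\text{a.s.}$$

*in each of the following cases:*

(a) *$h_N\log N\to0$ a.s.;*

(b) *Assumption 5 and (1.1) hold.*

Case (a) includes all Lai–Wei designs with bounded regressors, and it requires no moment of the errors.

We prove the theorem by means of three lemmas. We assume (2.3) and work on the event $\{\lambda_N\to\infty\}$. The first two lemmas measure the contributions of the small and of the large coordinates of $\theta$ to $H(\theta)$.

LEMMA 6.1. *Almost surely for all large $N$, every $\theta\in\mathcal L_N$ with median 0 and $\|\theta\|\le\log N$ satisfies*

$$H(\theta)\ge c_1\sum\min(\theta_i^2,1)-C\tau^2,$$

*where $c_1>0$ depends only on $\varphi$ and $F$.*

PROOF. Since $\int J\,d\varphi>0$, there are $u_1<u_2$ such that $\varphi(u_1)<\varphi(u_2)$ and $J\ge c$ near $[u_1,u_2]$. By the Glivenko–Cantelli theorem, there is a fixed $\eta\in(0,1]$ with the following property: eventually $f\ge c$ within distance $\eta$ of $e_{(k)}$, for a set of $k$ of total weight $\sum w_k\ge\varphi(u_2)-\varphi(u_1)$. For these $k$, (5.3) and Lemma 5.1 give

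$$H_k\ge c\,\min_s\sum\min\{(\theta_i+s)^2,1\}-C\tau^2 .$$

At least half of the indices satisfy $|\theta_i+s|\ge|s|$. Hence

$$\sum\min(\theta_i^2,1)\le2\sum\min\{(\theta_i+s)^2,1\}+2N\min(s^2,1)\le6\sum\min\{(\theta_i+s)^2,1\}.$$

Summing over these $k$ proves the lemma. □

LEMMA 6.2. *Let Assumption 5 and (1.1) hold. Put*

$$\zeta_i=C_2\bigl(1+|\varphi(U_i/2)|+|\varphi((1+U_i)/2)|\bigr).$$

*There are constants $c_2>0$ and $C_2\ge1$, depending only on $\varphi$ and $F$, such that almost surely for all large $N$ and all $\|\theta\|\le\log N$,*

$$H(\theta)\ge c_2\sum|\theta_i|\min(|\theta_i|,\tau).$$

*The sum is over those $i$ for which $\bar U_i\ge N^{-1/4}$ and $\min(|\theta_i|,\tau)\ge\zeta_i$.*

PROOF. By (5.2), $H$ is the sum over $i$ of the non-negative terms

$$H^{(i)}=\sum_{k\ge R_i}w_k(r_i-r_{(k)})_++\sum_{k<R_i}w_k(r_{(k)}-r_i)_+ .$$

We use the fact that the empirical distribution function of the errors is a.s. within $o(N^{-1/4})$ of $F$.

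Let $i$ be one of the stated indices, with $\theta_i=-t<0$. The other sign is treated symmetrically. Put

$$v=\max\{1-F(t/4),N^{-1/4}\},\qquad k^*=\lfloor N(1-2v)\rfloor .$$

Since $t\ge C_2$, the number $v$ is small when $C_2$ and $N$ are large. At most $\frac32Nv$ errors exceed $t/4$, and at most $\log^2N$ coordinates of $\theta$ exceed 1 in modulus. Hence $r_{(k^*)}\le t/4+1$.

Next, $k^*/(N+1)\ge1-4v$, and Assumption 5 gives $\varphi(1-4v)\ge c\,\varphi(1-v/2)$. By the definition of $v$, either $F^{-1}(1-v/2)\ge t/4$ or $\Phi^{-1}(1-v/2)\ge c\tau$. So (1.1) gives

$$a_N(k^*)\ge8c_2\min(t,\tau),$$

with $c_2>0$ independent of $C_2$.

Because $\bar U_i\ge N^{-1/4}$, the number $R_i/(N+1)$ lies between $U_i/2$ and $(1+U_i)/2$. Also $|e_i|\le C(1+|\varphi(U_i)|)$ by (1.1). For large $C_2$, the inequality $\min(t,\tau)\ge\zeta_i$ therefore implies

$$t\ge4,\qquad|e_i|\le t/4,\qquad|a_N(R_i)|\le4c_2\min(t,\tau).$$

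Thus $r_i-r_{(k)}\ge t/4$ for all $k\le k^*$, and

$$H^{(i)}\ge\bigl(a_N(k^*)-a_N(R_i)\bigr)\,t/4\ge c_2\,t\min(t,\tau).\qquad\square$$

Lemma 6.2 gives nothing for an observation whose error or score is large compared with its shift. An adaptive design can concentrate a direction of $\mathcal L_N$ on observations with extreme errors. The next lemma shows that $O(\log N)$ further observations, chosen predictably, make up for this. Its proof is a barrier argument in the spirit of [1] and of the online version in [3].

LEMMA 6.3. *Let $0<\delta\le\frac14$ and $\chi_i=1\{\bar U_i\ge\delta\}$. There is a predictable set $\Pi$ of indices such that $|\Pi\cap[1,N]|=O(\log N)$ a.s. and, for all $N$ and $b$,*

$$\sum_{i\le N:\ i\in\Pi\ \text{or}\ \chi_i=1}(b'z_i)^2\ge\frac14\sum_{i\le N}(b'z_i)^2-\|b\|^2. \tag{6.1}$$

PROOF. Start with $B_0=\mathrm{Id}$. Given a positive definite $B_{i-1}$, put $l_i=z_i'B_{i-1}^{-1}z_i$, and let $i\in\Pi$ if $l_i>1$. Set $m_i=1$ for $i\in\Pi$ and $m_i=\chi_i$ otherwise, and define

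$$B_i=B_{i-1}+(m_i-\tfrac14)z_iz_i' .$$

Then $\det B_i/\det B_{i-1}=1+(m_i-\frac14)l_i\ge\frac34$. Hence $B_i$ remains positive definite, which is (6.1).

For $i\in\Pi$ this ratio exceeds $\frac74$. For $i\notin\Pi$, the conditional mean of its reciprocal is

$$\frac{1-2\delta}{1+3l_i/4}+\frac{2\delta}{1-l_i/4}\le1-\frac37(1-2\delta)l_i+\frac23\delta l_i\le1 .$$

Thus $(7/4)^{|\Pi\cap[1,N]|}/\det B_N$ is a non-negative supermartingale, and so it is a.s. bounded. It remains to note that $\log\det B_N\le\log\det G_N=O(\log N)$. □

PROOF OF THEOREM 6.2. It suffices to find an a.s. finite $M$ such that eventually

$$D(e-\theta)>D(e)\quad\text{for all }\theta\in\mathcal L_N\text{ with median 0 and }\|\theta\|=M\tau. \tag{6.2}$$

Indeed, convexity along rays then shows that $X(\hat\beta_N-\beta)$, centered at its median, has norm less than $M\tau$. Centering at the mean can only reduce this norm.

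The constants in $O(\cdot)$ below may be random, but they do not depend on $M$. By Corollary 3.1 and the law of the iterated logarithm for $\bar\xi$, on the set in (6.2) we have

$$\sum\theta_ia_N(R_i)=\sum\theta_i\xi_i+o(\tau^2). \tag{6.3}$$

(a) Eventually $\max|\theta_i|\le h_N^{1/2}M\tau\le1$. By (5.1), (6.3), (3.5) and Lemmas 3.1(ii) and 6.1,

$$D(e-\theta)-D(e)\ge(c_1M^2-CM-C)\tau^2 .$$

This gives (6.2) for large $M$.

(b) Take $\chi_i$ and $\Pi$ from Lemma 6.3, with $\delta$ to be chosen. Call $i$ *retained* if $i\in\Pi$ or $\chi_i=1$. With sums over retained indices, put

$$\nu_1^2=\sum_{|\theta_i|\le\tau}\theta_i^2,\qquad\nu_2=\sum_{|\theta_i|>\tau}|\theta_i| .$$

By (6.1) and (3.5), eventually

$$\nu_1+\nu_2\ge M\tau/3. \tag{6.4}$$

*The remainder.* Since $\Pi$ is predictable, the successive $U_i$, $i\in\Pi$, form an initial segment of an independent uniform sequence. Only $O(\tau^2)$ of them occur by time $N$, and $E\zeta_1^2<\infty$. The strong law and the Borel–Cantelli lemma therefore give, over $i\in\Pi\cap[1,N]$ and for large $N$,

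$$\sum\zeta_i^2=O(\tau^2),\qquad\max\zeta_i=o(\tau),\qquad\min\bar U_i\ge N^{-1/4}.$$

When $\chi_i=1$, $\zeta_i$ is bounded by a constant depending on $\delta$. Thus Lemma 6.2 applies to every retained index with $|\theta_i|\ge\zeta_i$. In particular, $H\ge c_2\tau\nu_2$.

The terms of $\nu_1^2$ fall into three groups. Those with $|\theta_i|\ge\zeta_i$ sum to at most $H/c_2$. Those with $|\theta_i|<\zeta_i$ and $i\in\Pi$ sum to $O(\tau^2)$. Each of the others is at most a constant multiple of $\min(\theta_i^2,1)$, so Lemma 6.1 bounds their sum. Hence $\nu_1^2\le C_\delta H+O(\tau^2)$ with nonrandom $C_\delta$, and

$$H\ge\tfrac12c_2\tau\nu_2+\nu_1^2/(2C_\delta)-O(\tau^2). \tag{6.5}$$

*The linear term.* Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'=\chi_i\bigl(\xi_i-E(\xi_i\mid\chi_i=1)\bigr)$. The $\xi_i'$ are bounded by a constant $T_\delta$. The $\xi_i''$ have mean 0 and a variance $\sigma_\delta^2$ that tends to 0 with $\delta$. By Lemma 3.1(ii), (3.5) and (6.4),

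$$\sum\theta_i\xi_i''\le C_0\sigma_\delta\tau(\nu_1+\nu_2)+o(\tau^2), \tag{6.6}$$

with $C_0$ independent of $\delta$.

Let $t_i$ be $\theta_i$ truncated to $[-\tau,\tau]$. Then

$$\Bigl|\sum(\theta_i-t_i)\xi_i'\Bigr|\le T_\delta\|\theta\|^2/\tau=o(\tau^2).$$

For a fixed coefficient vector $b$ and $s>0$, Hoeffding's lemma shows that

$$\exp\Bigl\{s\sum t_i\xi_i'-\tfrac12s^2T_\delta^2\sum\chi_it_i^2\Bigr\}$$

has mean at most 1. Fix $\kappa>0$ and take $s=2\kappa/T_\delta^2$. Apply Markov's inequality on an $N^{-m-4}$-net of $\{\|b\|\le N\}$, and then the Borel–Cantelli lemma. Uniformly in $\theta$, we obtain

$$\sum t_i\xi_i'\le\kappa\sum\chi_it_i^2+O(\tau^2)\le\kappa(\nu_1^2+\tau\nu_2)+O(\tau^2). \tag{6.7}$$

*Conclusion.* Choose $\delta$ so that $C_0\sigma_\delta\le c_2/8$, and then take $\kappa=\min\{c_2/8,1/(4C_\delta)\}$. By (5.1) and (6.3)–(6.7),

$$\begin{aligned}D(e-\theta)-D(e)&\ge\tfrac14c_2\tau\nu_2+\nu_1^2/(4C_\delta)-\tfrac18c_2\tau\nu_1-O(\tau^2)\\&\ge\tfrac14c_2\tau(\nu_1+\nu_2)-O(\tau^2)\\&\ge\bigl(c_2M/12-O(1)\bigr)\tau^2 .\end{aligned}$$

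This gives (6.2) for large $M$. □

REMARK. For $q>2$, let $\varphi_q(u)=(1-u)^{-1/q}-u^{-1/q}$. This function satisfies Assumptions 3–5, and it satisfies (1.1) whenever $E|e_1|^q<\infty$. The same is true of $\varphi+\varepsilon\varphi_q$, for every $\varepsilon>0$ and every $\varphi$ satisfying Assumptions 3–5. For such errors, any of the usual score functions can therefore be made to succeed on all Lai–Wei designs of polynomial growth, with an arbitrarily small change in the asymptotic variance $A^2/\gamma^2$.

**7. Designs for which the estimate fails.** The next theorem completes the proof of Theorem 6.1. It also shows that the growth restriction cannot be dropped, and that $\lambda_N/\log N\to\infty$ cannot be weakened to $\lambda_N\ge c\log N$.

THEOREM 7.1. *Let $K=2$. There are a design and an $\varepsilon>0$ such that*

$$\limsup_N P\{\text{every minimizer satisfies }\|\hat\beta_N-\beta\|\ge\varepsilon\}\ge\tfrac12 .$$

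*The design can be taken to be:*

(a) *a Lai–Wei design of polynomial growth, if Assumption 5 holds, $Ee_1^2<\infty$ and (1.1) fails;*

(b) *a Lai–Wei design, for any $\varphi$;*

(c) *a design of polynomial growth with $\liminf\lambda_N/\log N>0$, for any $\varphi$.*

PROOF. The design has two kinds of nonzero regressors. *Steering* observations create a bias by feedback, as in the counterexample of [12]. *Outlying* observations make $\lambda_N$ large, but their scores are too small to remove the bias. All other observations are *blank*, with $x_i=0$.

*Step 1: choice of the constants.* The steering times form a nonrandom set of multiples of 3. Their number $n=n_N$ up to time $N$ is to satisfy

$$\log N=O(n_N),\qquad n_N=o(N),\qquad n_{2N}=O(n_N).$$

In (a) and (c) we take the times $3^j$, $j\ge1$. In (b), square-integrability gives $a_N(N)^2=o(N)$. We take $n_N$ of the order of a concave increasing function that is $o(N)$ and grows faster than $a_N(N)^2+\log N$.

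In (a) and (b) we need sequences $N_k\to\infty$, $T_k$ and $a_k^*\ge c$ such that

$$T_k^2/n_{N_k}\to\infty,\qquad T_ka_k^*/n_{N_k}\to0. \tag{7.1}$$

In (a) we suppose that (1.1) fails at $u=1$. For failure at $u=0$, reverse the sign of the outlying regressors below. There are two cases.

(I) Suppose that $a_N(N)^2/n_N\to0$ along some sequence $N_k$, as is always so in (b). Take $a_k^*=a_{N_k}(N_k)$ and $T_k=n_{N_k}^{3/4}(a_k^*)^{-1/2}$.

(II) Otherwise we are in (a), and $\varphi\ge c\,\Phi^{-1}$ near 1. There are then $u_k\to1$ such that $y_k=F^{-1}(u_k)$ satisfies $\varphi(u_k)/y_k\to0$ and $y_k\to\infty$. Take $a_k^*=\varphi(u_k)$ and $T_k=y_k/2$, and choose $N_k$ so that $\log N_k\sim(a_k^*y_k^3)^{1/2}$. Since $\log(1/(1-u_k))=O(a_k^{*2})=o(\log N_k)$, eventually $1-u_k\ge N_k^{-1/4}$.

In both cases (7.1) holds. Round $T_k$ down to a power of 2. Pass to a subsequence along which $T_k$ increases and $N_k\ge2N_{k-1}$.

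*Step 2: the design.* Choose $u_0\in(0,1)$ such that $\varphi\le0$ on $(0,u_0)$ and $\varphi\ge0$ on $(u_0,1)$. Let $i_j$ be the $j$th steering time, and put $\sigma_j=\operatorname{sgn}(U_{i_j}-u_0)$. With $\eta\in(0,1)$ and $L\ge3$ to be chosen, let

$$x_{i_j}=L^j(-m_j,\,1)',\qquad m_j=\eta\sum_{l<j}\sigma_lL^{-l}.$$

These regressors are predictable. When $\alpha=0$ and $\beta=0$, they are functions of the past responses.

In (a) and (b), consider each time $i\equiv1\pmod3$ with $N_{k-1}<i\le N_k$. Let $2^l$ be the least power of 2 not yet used. If $2^l\le\min(i,T_k)$, make the observation outlying, with $x_i=(-2^l,0)'$. In (c) there are no outlying observations.

Let $T(N)$ be the greatest power used by time $N$. For large $k$ and $2N_{k-1}\le N\le N_k$, we have $T(N)\ge\min(N/4,T_k)$. In particular $T(N_k)=T_k$. For $N_{k-1}\le N<2N_{k-1}$, we have $T(N)\ge T_{k-1}$. Hence $T(N)^2/n_N\to\infty$.

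Let $b^*=(1,m_{n+1})'$ and $\theta^*=Xb^*$. Then

$$\theta^*_{i_j}=\eta\sum_{l=j}^n\sigma_lL^{j-l},\qquad \eta/2\le\sigma_j\theta^*_{i_j}\le3\eta/2. \tag{7.2}$$

Every $b=(b_1,b_2)'$ can be written as $b_1b^*+(0,v)'$. Then $b'x_i=b_1\theta_i^*+vL^j$ for $i=i_j$, and $b'x_i=b_1\theta_i^*$ for all other $i$.

*Step 3: the eigenvalues.* We have $\log\Lambda_N=O(n_N)$, and in (a) and (c) the growth is polynomial. Suppose that $\sum_{i\le N}(s+b'x_i)^2\le1$. The blank observations give $|s|\le CN^{-1/2}$. The last steering observation gives $|b_2|\le|b_1|+CL^{-n}$.

In (a) and (b), the greatest outlying observation gives $|b_1|\le C/T(N)$. Thus $\lambda_N\ge c\min\{N,T(N)^2,L^{2n}\}$, and $\lambda_N/n_N\to\infty$.

In (c), (7.2) shows that $|b_1\theta^*_{i_j}+vL^j|\ge\eta|b_1|/4$ for all but at most two $j$. Thus $|b_1|\le Cn^{-1/2}$, and $\lambda_N\ge c\log N$. The design therefore has the stated properties.

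*Step 4: the dispersion at $b^*$.* From now on $N=N_k$; in (c), any sequence will do. Put $r^*=e-\theta^*$. By (2.2),

$$D(r^*)-D(e)\le-\sum\theta_i^*a_N(R_i(r^*)). \tag{7.3}$$

Only $o(N)$ coordinates of $\theta^*$ are nonzero, so $R_i(r^*)/(N+1)=F(r_i^*)+o_P(1)$ uniformly in $i$. Given a small $\kappa>0$, choose $\eta$ so that $2\eta\sup f\le\kappa$. With probability tending to 1, for all $j\le n$,

$$\sigma_ja_N(R_{i_j}(r^*))\ge g_j-o(1),\qquad g_j=\sigma_j\varphi(U_{i_j}-2\kappa\sigma_j).$$

The $g_j$ are independent and identically distributed. As $\kappa\to0$, we have $Eg_j^+\to\int|\varphi|>0$ and $Eg_j^-\to0$. Fix $\kappa$ so that $Eg_j^+>3Eg_j^-$. By (7.2) and the law of large numbers, with probability tending to 1 the steering observations contribute at most $-3c_3n$ to (7.3). Here $c_3>0$ does not depend on $L$.

The outlying observations contribute at most $2T_k$ times the positive part of their greatest score. In case (I) every score is at most $a_k^*$.

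In case (II) there are $O(\log y_k)$ outlying observations. By Chebyshev's inequality, with probability tending to 1 all their errors are at most $y_k/2$, so that $r_i^*\le y_k$. Only $O(\log N)$ coordinates are shifted, and $1-u_k\ge N^{-1/4}$. With probability tending to 1, their ranks are therefore at most $(N+1)(1+u_k)/2$. By Assumption 5, their scores are then at most $Ca_k^*$.

By (7.1), the outlying contribution is at most $o(n)$ in either case. Hence

$$P\{D(e-Xb^*)\le D(e)-2c_3n\}\to1. \tag{7.4}$$

*Step 5: the dispersion near the true value.* There is a constant $c_4>0$ such that, with probability tending to 1, two blank observations have errors bounded by $C$ and scores in $[-C,-c_4]$ and $[c_4,C]$, respectively.

Given $b=b_1b^*+(0,v)'$, take the one whose score has the sign opposite to that of $v$ (either one if $v=0$). Let $\pi$ be the rank vector of $e$ with the ranks of this observation and of $i_n$ interchanged. Then $\sum a_N(\pi_i)e_i=D(e)-O_P(1)$. By (2.2), simultaneously for all $b$,

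$$\begin{aligned}D(e-Xb)\ge D(e)-O_P(1)&-|b_1|\Bigl(C+\sum_i|\theta_i^*|\,|a_N(R_i)|\Bigr)\\&+|v|L^n\Bigl(c_4-\sum_{j<n}L^{j-n}|a_N(R_{i_j})|\Bigr).\end{aligned}$$

The steering and outlying times are nonrandom, and $E|a_N(R_i)|\le C$ for each $i$. The last sum thus has mean at most $C/(L-1)$. Fix $L$ so large that it is less than $c_4$ with probability at least $0.9$.

The first sum has mean $O(n)$, by (7.1) and (7.2). Choose $\varepsilon$ so small that, for large $k$, with probability at least $0.7$,

$$\inf_{|b_1|\le\varepsilon}D(e-Xb)\ge D(e)-c_3n .$$

Together with (7.4), this shows that with probability at least $\frac12$ no minimizer of $D(e-Xb)$ has $|b_1|\le\varepsilon$. These minimizers are exactly the possible values of $\hat\beta_N-\beta$. □
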